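\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{Output Kernel Learning with Arbitrary $p$-Norms:\\ A Sharp Logarithmic Threshold for Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning an output kernel for $T$ tasks requires optimization over positive semidefinite matrices. Jawanpuria, Lapin, Hein and Schiele showed that this constraint is redundant for the entrywise $p$-norm regularizer if $\nu=1/(p-1)$ is an odd integer. By known results on Hadamard powers, the only other such case is $\nu\ge T-2$. We treat every $p\in(1,2]$. The constraint becomes redundant once the penalty on the diagonal is lowered so that the diagonal of the optimal kernel grows by a factor $1+\delta$. We prove that the least admissible $\delta$ equals $|\cos(\pi\nu/2)|\,T\,2^{-\nu+o(\nu)}$, uniformly in $T\ge\nu+4$. The closed form solution is thus positive semidefinite up to a vanishing correction as soon as $\nu\ge(1+\eta)\log_2T$ for a fixed $\eta>0$, and the base $2$ cannot be improved. For the unmodified regularizer, dropping the constraint causes a relative error of at most $\delta^2$.
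\end{abstract}

\section{Introduction}

In multi-task learning the relations between $T$ tasks can be encoded in a positive semidefinite (p.s.d.) matrix $\Theta$, the output kernel, which is learned together with the predictors. Enforcing positive semidefiniteness usually requires repeated eigendecompositions. Jawanpuria et al.~\cite{JLHS} avoid them for the regularizer $\sum_{r,s}|\Theta_{rs}|^p$. Without the constraint, the optimal kernel in the dual problem has the entries
\[
\sign(\rho_{rs})\,|\rho_{rs}|^{\nu},\qquad \nu=\frac1{p-1},
\]
where $\rho$ is a Gram matrix. If $p=\frac{2k}{2k-1}$, then $\nu$ is odd and this matrix is p.s.d.\ by the Schur product theorem \cite[Theorem 4]{JLHS}. Values of $p$ close to $1$ are of particular interest because they suppress weak relations between tasks.

The exponents for which the argument applies are completely known. FitzGerald and Horn \cite{FH} found the critical exponent $T-2$ for matrices with nonnegative entries. Hiai \cite[Theorem 5.1]{Hiai} showed that the signed power preserves positive semidefiniteness when $\nu\ge T-2$. Guillot, Khare and Rajaratnam \cite{GKR} completed the classification: below $T-2$, only odd integers work. Other entrywise maps in fixed dimension are studied in \cite{BGKP,KT,BG}, and powers of random Wishart matrices in \cite{Bas}. These works ask whether positivity holds. We ask by how much it can fail in the worst case. Rounding $\nu$ to an odd integer bounds the failure only by a quantity of order $T/\nu$.

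Let $\delta_T(\nu)$ be the least $\delta\ge0$ such that multiplying the diagonal of the above matrix by $1+\delta$ makes it p.s.d.\ for every Gram matrix $\rho$. We show that
\[
\delta_T(\nu)=\Big|\cos\frac{\pi\nu}2\Big|\;T\;2^{-\nu+O(\nu^{2/3}\log(\nu+1))}\qquad(T\ge\nu+4),
\]
with an absolute implied constant. The upper bound holds for all $T$. It vanishes at odd $\nu$, so it contains the theorem of \cite{JLHS}. For the remaining exponents it shows that the threshold $T-2$ drops to $\log_2T$ if an arbitrarily small correction is allowed.

In summary, we obtain (a) an exact closed form dual for every $p\in(1,2]$, after a reweighting of the diagonal whose least size is determined up to a factor $2^{o(\nu)}$; (b) the sharp threshold $\nu\sim\log_2T$ for this reweighting to be negligible; (c) the exponential rate $4^{-\nu}$ of the relaxation error for the unmodified regularizer, when $T$ is subexponential in $\nu$; (d) an extension of the general class of regularizers in \cite[Theorem 6]{JLHS} to real exponents.

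Section~\ref{sec:form} sets up the problem. Section~\ref{sec:dual} contains the results and their proofs, and Section~\ref{sec:opt} describes the resulting optimization problem.

\section{The Learning Formulation}\label{sec:form}

We use the setting of \cite{JLHS}. The data are $(x_i,y_i,t_i)_{i=1}^n$, where $t_i\in\{1,\dots,T\}$ is the task of the $i$-th example. Let $S^T_+$ be the cone of real symmetric p.s.d.\ matrices of order $T$. For an input kernel $\kappa$ and $\Theta\in S^T_+$, let $H_\Theta$ be the reproducing kernel Hilbert space of $\kappa(x,x')\Theta_{rs}$. Given a convex loss $L$, a convex regularizer $V$ and $C,\lambda>0$, one solves
\begin{equation}\label{eq:primal}
\min_{\Theta\in S^T_+,\ F\in H_\Theta}\ C\sum_{i=1}^nL\big(y_i,F(x_i,t_i)\big)+\frac12\norm F_{H_\Theta}^2+\lambda V(\Theta).
\end{equation}
By \cite[Lemma 3]{JLHS}, the dual function of \eqref{eq:primal} at $\alpha\in\R^n$ is
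\begin{equation}\label{eq:dual}
-C\sum_{i=1}^nL_i^*\Big(-\frac{\alpha_i}C\Big)-\lambda\max_{\Theta\in S^T_+}\big(\inner{\rho,\Theta}-V(\Theta)\big).
\end{equation}
Here $L_i^*$ is the conjugate of $L(y_i,\cdot)$, and
$\rho_{rs}=\frac1{2\lambda}\sum_{t_i=r,\,t_j=s}\alpha_i\alpha_j\kappa(x_i,x_j)$ defines a matrix $\rho\in S^T_+$.

Throughout, $p\in(1,2]$ and
\[
\nu=\frac1{p-1},\qquad \omega=\Big|\cos\frac{\pi\nu}2\Big|,\qquad h_\nu(t)=\sign(t)|t|^\nu .
\]
We write $h[A]$ for the entrywise application of $h$ to $A$, and $\Diag A$ for the diagonal part of $A$. For $\delta\ge0$ we consider the convex regularizer
\[
V_{p,\delta}(\Theta)=\frac1p\sum_{r\ne s}|\Theta_{rs}|^p+\frac{(1+\delta)^{1-p}}p\sum_r|\Theta_{rr}|^p .
\]
The case $\delta=0$ is the regularizer of \cite{JLHS}, up to a factor that can be absorbed in $\lambda$. We put
\[
\delta_T(\nu)=\max_c\ \max\big\{0,-\lambda_{\min}(h_\nu[c])\big\},
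\]
where $c$ ranges over the Gram matrices of $T$ real unit vectors.

\begin{lemma}\label{le:basic}
For $\rho\in S^T_+$, the unique maximizer of $\inner{\rho,\Theta}-V_{p,\delta}(\Theta)$ over $\R^{T\times T}$ is
\[
\Theta^\delta=h_\nu[\rho]+\delta\Diag h_\nu[\rho],
\]
and the maximum is
\[
W_\delta(\rho)=\frac1{\nu+1}\Big(\sum_{r,s}|\rho_{rs}|^{\nu+1}+\delta\sum_r\rho_{rr}^{\nu+1}\Big).
\]
The matrix $\Theta^\delta$ is p.s.d.\ for all $\rho\in S^T_+$ if and only if $\delta\ge\delta_T(\nu)$.
\end{lemma}
\begin{proof}
The objective is a sum of strictly concave functions of single entries, and setting their derivatives to zero gives the formulas. Every $\rho\in S^T_+$ equals $DcD$, where $D$ is diagonal and nonnegative and $c$ is a Gram matrix of unit vectors. Then $\Theta^\delta=D^\nu(h_\nu[c]+\delta I)D^\nu$, which proves the last claim.
\end{proof}

\section{Unconstrained Dual Problem for Arbitrary $p$}\label{sec:dual}

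It remains to estimate $\delta_T(\nu)$. We use two identities. For an integer $0\le l<\nu$ and $\beta=\nu-l$, put
\[
h_\beta(t)=\sign(t)^{l+1}|t|^\beta .
\]
These functions are multiplicative, $h_\nu(t)=t^lh_\beta(t)$, and $h_\beta'=\beta h_{\beta-1}$ if $\beta>1$. For an integer $1\le m<\beta$ and real $x,y$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
h_\beta(x+y)=\sum_{j=0}^{m-1}\binom\beta jy^jh_{\beta-j}(x)+y^m\int_0^1h_{\beta-m}(x+\tau y)\,d\sigma(\tau),
\end{equation}
where $d\sigma(\tau)=m\binom\beta m(1-\tau)^{m-1}d\tau$. All the binomial coefficients are positive, and $\sigma$ has mass $\binom\beta m$. Taking $x=0$ and $y=1$ gives $\int\tau^{\beta-m}d\sigma=1$. We apply \eqref{eq:taylor} after splitting a Gram matrix along a subspace. With $m=1$ and a line as the subspace, this is the device of FitzGerald and Horn \cite{FH}.

The second identity is a case of Wick's formula. Let $g=(g_1+\mathrm ig_2)/\sqrt2$, where $g_1,g_2$ are independent standard Gaussian vectors in a Euclidean space, and extend the inner product bilinearly. For real vectors $v,v'$ and an integer $m\ge0$,
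\begin{equation}\label{eq:wick}
\inner{v,v'}^m=\frac1{m!}\,\E\Big[\inner{g,v}^m\,\overline{\inner{g,v'}}^{\,m}\Big].
\end{equation}
An integer Hadamard factor can therefore be turned into random weights, and the subspace can be chosen after these weights are known. A single use of this idea gives a bound with moderate constants.

\begin{proposition}\label{pr:explicit}
For all $T$ and $\nu\ge1$ we have $\delta_T(\nu)\le4\nu T^2(3/4)^\nu$.
\end{proposition}
\begin{proof}
Since $\delta_T(\nu)\le T$, we may assume $\nu>3$. Let $c$ be the Gram matrix of unit vectors $z_1,\dots,z_T$. Put $l=\lfloor2\nu/3\rfloor$ and $\beta=\nu-l\in[\nu/3,\nu/3+1)$. Let $m=\lceil\beta\rceil-1\ge1$ and $\gamma=\beta-m\in(0,1]$.

Fix an index $q$ and apply \eqref{eq:taylor} with $x_{rs}=c_{rq}c_{sq}$ and $y_{rs}=c_{rs}-x_{rs}$. The matrix $y$ is p.s.d., and so is each $h_{\beta-j}[x]$, by multiplicativity. If we replace $h_\gamma(x+\tau y)$ by $h_\gamma(x)$ in the integral, the right side of \eqref{eq:taylor} becomes a p.s.d.\ matrix. As $|h_\gamma(a)-h_\gamma(b)|\le2|a-b|^\gamma$, this changes the entry $(r,s)$ by at most
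\[
2|y_{rs}|^\beta\le2(1-c_{rq}^2)^{\beta/2}(1-c_{sq}^2)^{\beta/2}.
\]

Now let $\varphi_r=\inner{g,z_r}^l/\sqrt{l!}$, and let $q=q(g)$ be the first index maximizing $|\varphi_q|$. For a unit vector $w\in\R^T$, \eqref{eq:wick} and the Cauchy--Schwarz inequality give
\begin{align*}
-w^\top h_\nu[c]\,w&=-\E\sum_{r,s}w_r\varphi_r\,\overline{w_s\varphi_s}\,h_\beta(c_{rs})\\
&\le2\,\E\sum_r|\varphi_r|^2(1-c_{rq}^2)^\beta
\le2\sum_{r,s}(1-c_{rs}^2)^\beta\,\E|\varphi_r\varphi_s| .
\end{align*}
Fix $r,s$ and put $u=(1+|c_{rs}|)/2\ge1/2$. We have
\[
|\inner{g,z_r}\inner{g,z_s}|\le\tfrac12\big(|\inner{g,z_r}|^2+|\inner{g,z_s}|^2\big).
\]
The right side is distributed as $uX_1+(1-u)X_2$, with $X_1,X_2$ independent standard exponential variables. Hence $\E|\varphi_r\varphi_s|\le u^l\,\E(X_1+X_2)^l/l!=(l+1)u^l\le\nu u^l$. Finally,
\[
u^l(1-c_{rs}^2)^\beta=u^\nu\big(4(1-u)\big)^\beta\le2\big(4u^3(1-u)\big)^{\nu/3}\le2(3/4)^\nu .\qedhere
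\]
\end{proof}

For example, take $T=397$, the largest number of tasks in the experiments of \cite{JLHS}, and $p=1.01$. Exact positivity fails, but $\delta_T(\nu)<3\cdot10^{-5}$.

Neither the base $3/4$ nor the factor $T^2$ is optimal. We first obtain the correct base for vectors in a space of low dimension. A function $\tilde h$ on $[-1,1]$ is called positive definite in dimension $d$ if $\tilde h[c]$ is p.s.d.\ for every Gram matrix $c$ of unit vectors in $\R^d$.

\begin{lemma}\label{le:low}
Let $\beta=\nu-l\ge1$, where $l\ge0$ is an integer.
\begin{enumerate}
\item[(i)] There is an integer $j\ge1$ with $|h_\beta(t)-t^j|\le\omega$ on $[-1,1]$.
\item[(ii)] For every $d\ge3$ there is a function $\tilde h$, positive definite in dimension $d$, with $|h_\beta-\tilde h|\le\omega2^{-\beta}(\beta+5)^d$ on $[-1,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $j\ge1$ nearest to $\beta$ among the integers of the same parity as $l+1$. Then $\Delta=|\beta-j|\le1$ is the distance from $\nu$ to the odd integers, so $\omega=\sin(\pi\Delta/2)\ge\Delta$. The mean value theorem in the exponent gives $|h_\beta(t)-t^j|\le\Delta\,|t|\log(1/|t|)\le\omega$.

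(ii) If $\beta<d$, this follows from (i) and the Schur product theorem. Let $\beta\ge d$. Let $P_j$ be the Gegenbauer polynomials, orthogonal for the probability measure proportional to $(1-t^2)^{(d-3)/2}dt$ and normalized by $P_j(1)=1$. They are positive definite in dimension $d$ and satisfy $|P_j|\le1$ \cite{Sch}. Their squared norms are $1/D_j$, where $D_j\le\binom{j+d-1}{d-1}$ is the dimension of the spherical harmonics of degree $j$. Thus $h_\beta=\sum_jD_j\ell_jP_j$ in $L^2$, where $\ell_j$ is the inner product of $h_\beta$ and $P_j$. Only indices $j\equiv l+1\pmod2$ occur. For them, the classical Mellin transform formula \cite[\S18.17]{DLMF} reads
\[
\ell_j=\frac{2^{-\beta}\,\Gamma(d/2)\,\Gamma(\beta+1)}{\Gamma(1-y)\,\Gamma(\beta+y+d/2)},\qquad y=\frac{j-\beta}2 .
\]
In particular $\ell_j\ge0$ for $j\le\beta+2$. We let $\tilde h$ be the sum of these terms.

The other indices are $j=j_0+2i$ with $i\ge0$, where $\beta+2<j_0\le\beta+4$. They satisfy $y\ge i+1$ and $|\sin\pi y|=\omega$. Log-convexity of $\Gamma$ gives $\Gamma(\beta+y+d/2)\ge\Gamma(\beta+y+1)\Gamma(d/2)$. By the reflection formula,
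\[
|\ell_j|\le\frac{\omega2^{-\beta}}\pi\,\frac{\Gamma(\beta+1)\Gamma(y)}{\Gamma(\beta+y+1)}\le\frac{\omega2^{-\beta}}\pi\int_0^1(1-t)^\beta t^i\,dt .
\]
Since $j_0+2i+a\le(j_0+1)(i+a)$ for $a\ge1$, we also have $D_j\le(\beta+5)^{d-1}\binom{i+d-1}{d-1}$. Summing over $i$ yields
\[
\sum_{j>\beta+2}D_j|\ell_j|\le\frac{\omega2^{-\beta}(\beta+5)^{d-1}}\pi\int_0^1(1-t)^{\beta-d}dt\le\omega2^{-\beta}(\beta+5)^d .
\]
The expansion therefore converges uniformly to $h_\beta$, and the claim follows.
\end{proof}

The main step removes the dependence on the dimension. We expand around a subspace $U$ of low dimension. Lemma~\ref{le:low} handles the Taylor polynomial. The remainder is a problem of the same kind with the exponent lowered by $m$, which costs a factor $2^m$. The Gaussian weights recover this factor, up to a term linear in $m$, provided that we add two suitable directions to $U$. A potential function records the gain from enlarging $U$. This bookkeeping is similar in spirit to correlation rounding \cite{BRS}.

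Fix an even integer $m\ge2$ and put
\[
N=\Big\lfloor\frac{\nu-1}m\Big\rfloor,\qquad d=2N+3,\qquad\beta_k=\nu-km\quad(0\le k\le N).
\]
For a nonzero vector $z$ and a subspace $U$, define
\[
\Psi_U(z)=\Big(1+\nu\,\frac{\dist(z,U)^2}{\norm z^2}\Big)^{m^2}\ge1 .
\]
Let $\varepsilon_k$ be the least nonnegative constant such that
\begin{equation}\label{eq:eps}
\sum_{r,s}w_r\overline{w_s}\,h_{\beta_k}(\inner{z_r,z_s})\ge-\varepsilon_k\Big(\sum_r|w_r|\,\norm{z_r}^{\beta_k}\,\Psi_U(z_r)\Big)^2
\end{equation}
holds for all finite families of nonzero vectors $z_r$ in any Euclidean space, all $w_r\in\mathbb C$, and all subspaces $U$ with $\dim U\le2k$. By Lemma~\ref{le:low}(i), $\varepsilon_k\le\omega$.

We need the following form of Gaussian concentration \cite{Mau}: if $G$ is a standard real Gaussian vector and $\mathcal A$ is a closed set, then
\begin{equation}\label{eq:maurey}
\E\exp\big(\dist(G,\mathcal A)^2/4\big)\le1/\mathbb P(G\in\mathcal A).
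\end{equation}

\begin{lemma}\label{le:rec}
For $0\le k<N$,
\[
\varepsilon_k\le\omega\,2^{m-\beta_k}(\nu+5)^d+437(m+1)\,2^{-m}\,\varepsilon_{k+1}.
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta_k\ge m+1$ and take $z_r,w_r,U$ as in \eqref{eq:eps}. By homogeneity we may assume that $\norm{z_r}=1$ and that the numbers $\mu_r=|w_r|\Psi_U(z_r)$ sum to $1$. Decompose $z_r=u_r+v_r$ with $u_r\in U$ and $v_r\perp U$, and put
\[
a_r=\norm{v_r}^2,\qquad b_r=\frac{\nu a_r}{1+\nu a_r},\qquad z_r(\tau)=u_r+\sqrt\tau\,v_r .
\]
Let $\hat v_r=v_r/\norm{v_r}$, or $\hat v_r=0$ if $v_r=0$. By \eqref{eq:taylor}, $h_\beta(\inner{z_r,z_s})=Q_{rs}+R_{rs}$, where
\begin{align*}
Q_{rs}&=\sum_{j<m}\binom\beta j\inner{v_r,v_s}^jh_{\beta-j}(\inner{u_r,u_s}),\\
R_{rs}&=\inner{v_r,v_s}^m\int_0^1h_{\beta-m}(\inner{z_r(\tau),z_s(\tau)})\,d\sigma(\tau).
\end{align*}
The numbers $Q_{rr}$ and $R_{rr}$ are nonnegative and sum to $1$. Also $R_{rr}\le\binom\beta ma_r^m\le(\nu a_r)^m$. Hence
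\begin{equation}\label{eq:diag}
R_{rr}^{1/m}\le\min\{1,\nu a_r\}\le2b_r .
\end{equation}

\emph{The Taylor polynomial.} Put $\eta=\omega2^{m-\beta}(\nu+5)^d$. We have $\dim U\le d$. By Lemma~\ref{le:low}(ii) and homogeneity, for $j<m$ the matrix with entries $h_{\beta-j}(\inner{u_r,u_s})$ differs from a p.s.d.\ matrix by at most $\eta(\norm{u_r}\norm{u_s})^{\beta-j}$ in the entry $(r,s)$. By the Schur product theorem and Cauchy--Schwarz, $Q$ differs entrywise from a p.s.d.\ matrix by at most
\[
\eta\sum_{j<m}\binom\beta j(\norm{v_r}\norm{v_s})^j(\norm{u_r}\norm{u_s})^{\beta-j}\le\eta\sqrt{Q_{rr}Q_{ss}}\le\eta .
\]
As $\sum_r|w_r|\le1$, we obtain $\sum_{r,s}w_r\overline{w_s}Q_{rs}\ge-\eta$.

\emph{The new directions.} Let $g$ be the complex Gaussian vector of \eqref{eq:wick} for the space $U^\perp$. In the complexification of $U^\perp$, consider the closed convex set
\[
\mathcal B=\Big\{y:\ \sum_r\mu_r|\inner{y,\hat v_r}|^m\le A^m\Big\},\qquad A^m=2\,(m/2)!\,.
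\]
Since $\E|\inner{g,\hat v_r}|^m\le(m/2)!$, Markov's inequality gives $\mathbb P(g\in\mathcal B)\ge1/2$. Write $g=g_0+\xi$, where $g_0$ is the point of $\mathcal B$ nearest to $g$. Applying \eqref{eq:maurey} to $\sqrt2\,g$ and $\sqrt2\,\mathcal B$, we get
\begin{equation}\label{eq:xi}
\E\exp(\norm\xi^2/2)\le2 .
\end{equation}
Let $U'\subset U^\perp$ be spanned by the real and imaginary parts of $\xi$, and let $\zeta_r$ be the length of the projection of $\hat v_r$ onto $U'$. Then
\begin{equation}\label{eq:split}
|\inner{g,\hat v_r}|\le|\inner{g_0,\hat v_r}|+\norm\xi\,\zeta_r .
\end{equation}
For $0<\tau\le1$ we have
\[
\frac{\dist(z_r(\tau),U\oplus U')^2}{\norm{z_r(\tau)}^2}=\frac{\tau a_r(1-\zeta_r^2)}{1-a_r+\tau a_r}\le a_r(1-\zeta_r^2),
\]
and therefore
\begin{equation}\label{eq:pot}
\Psi_{U\oplus U'}(z_r(\tau))\le\Psi_U(z_r)(1-b_r\zeta_r^2)^{m^2}\le\Psi_U(z_r)\,e^{-m^2b_r\zeta_r^2}.
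\end{equation}

\emph{The remainder.} By \eqref{eq:wick}, $\sum_{r,s}w_r\overline{w_s}R_{rs}=\E J(g)/m!$, where
\[
J(g)=\int_0^1\sum_{r,s}w_r\inner{g,v_r}^m\;\overline{w_s\inner{g,v_s}^m}\;h_{\beta-m}(\inner{z_r(\tau),z_s(\tau)})\,d\sigma(\tau).
\]
For fixed $g$ and $\tau>0$, apply \eqref{eq:eps} at level $k+1$ to the integrand, with the subspace $U\oplus U'$. Using \eqref{eq:pot} and then Minkowski's inequality in $L^2(\sigma)$, we find
\begin{align*}
-J(g)&\le\varepsilon_{k+1}\int_0^1\Big(\sum_r\mu_r|\inner{g,\hat v_r}|^me^{-m^2b_r\zeta_r^2}\,a_r^{m/2}\norm{z_r(\tau)}^{\beta-m}\Big)^2d\sigma(\tau)\\
&\le\varepsilon_{k+1}\Big(\sum_r\mu_r|\inner{g,\hat v_r}|^m\chi_r^m\Big)^2,
\qquad\text{where }\ \chi_r=R_{rr}^{1/(2m)}e^{-mb_r\zeta_r^2}.
\end{align*}
By \eqref{eq:diag}, $\chi_r\le1$ and
\[
\chi_r\zeta_r\le\sup_{t\ge0}\sqrt{2t}\,e^{-mt}=(em)^{-1/2}.
\]
Hence \eqref{eq:split} and Minkowski's inequality in $\ell^m(\mu)$ give
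\[
-J(g)\le\varepsilon_{k+1}\big(A+(em)^{-1/2}\norm\xi\big)^{2m}.
\]
From $j!\ge(j/e)^j$ we get $A\ge\sqrt{m/(2e)}$, so
\[
\big(A+(em)^{-1/2}\norm\xi\big)^{2m}\le A^{2m}e^{2\sqrt2\norm\xi}\le A^{2m}e^{4+\norm\xi^2/2}.
\]
Moreover $A^{2m}/m!=4\binom m{m/2}^{-1}\le4(m+1)2^{-m}$. With \eqref{eq:xi} this yields
\[
\sum_{r,s}w_r\overline{w_s}R_{rs}\ge-8e^4(m+1)2^{-m}\varepsilon_{k+1}.
\]
Since $8e^4<437$, adding the bounds for $Q$ and $R$ proves the lemma.
\end{proof}

For the lower bound we use equally spaced lines in the plane. Such cosine matrices are known counterexamples to exact positivity \cite{BE,Jain}, and we need the size of the defect. Put
\[
\varepsilon_*=\frac{\omega\,2^{-\nu}}{\pi(\nu+2)^2}.
\]

\begin{lemma}\label{le:circle}
Let $\omega\ne0$ and let $M$ be the odd integer in $(\nu+2,\nu+4)$. Then
\[
\sum_{r,s=1}^M(-1)^{r+s}\,h_\nu\Big(\cos\frac{\pi(r-s)}M\Big)\le-M^2\varepsilon_* .
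\]
\end{lemma}
\begin{proof}
Expand $h_\nu(\cos\theta)=\sum_{j\text{ odd}}f_je^{\mathrm ij\theta}$, where $f_{-j}=f_j$. The series converges absolutely because the function is continuously differentiable. For odd $j>\nu$ put $y=(j-\nu)/2$. Cauchy's cosine integral \cite[\S5.12]{DLMF} and the reflection formula give
\[
f_j=\frac{2^{-\nu}\,\Gamma(\nu+1)}{\Gamma(1-y)\,\Gamma(\nu+1+y)}=\frac{2^{-\nu}\sin\pi y}\pi\int_0^1(1-t)^\nu t^{y-1}dt .
\]
For odd $j$, the sum $\sum_{r=1}^M(-1)^re^{\mathrm ij\pi r/M}$ equals $M$ if $j\equiv M\pmod{2M}$ and vanishes otherwise. Let $y_0=(M-\nu)/2\in(1,2)$. For $j=(2i+1)M$ we have $y=y_0+iM$ and $\sin\pi y=-(-1)^i\omega$. The sum in the lemma therefore equals
\[
2M^2\sum_{i\ge0}f_{(2i+1)M}=-\frac{2M^2\omega2^{-\nu}}\pi\int_0^1\frac{(1-t)^\nu\,t^{y_0-1}}{1+t^M}\,dt .
\]
The integral is at least $\frac12\int_0^1(1-t)^\nu t\,dt\ge\frac1{2(\nu+2)^2}$.
\end{proof}

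We can now prove the main result.

\begin{theorem}\label{th:main}
Let $p\in(1,2]$, $\nu=1/(p-1)$ and $\omega=|\cos(\pi\nu/2)|$. The identity
\[
\max_{\Theta\in S^T_+}\ \inner{\rho,\Theta}-V_{p,\delta}(\Theta)=W_\delta(\rho)
\]
holds for all $\rho\in S^T_+$ if and only if $\delta\ge\delta_T(\nu)$, and the maximizer is then $\Theta^\delta$. For every $T$,
\begin{equation}\label{eq:upper}
\delta_T(\nu)\le\omega\,T\,2^{-\nu}\,(\nu+5)^{20\nu^{2/3}},
\end{equation}
and for every $T\ge\nu+4$,
\begin{equation}\label{eq:lower}
\delta_T(\nu)\ge\frac{\omega\,T\,2^{-\nu}}{2\pi(\nu+2)^2}.
\end{equation}
\end{theorem}
\begin{proof}
The first assertion follows from Lemma~\ref{le:basic}.

Put $E_k=2^{\beta_k}\varepsilon_k$, $B=\omega2^m(\nu+5)^d$ and $\Lambda=437(m+1)$. Lemma~\ref{le:rec} says that $E_k\le B+\Lambda E_{k+1}$. Since $\beta_N<m+1$ and $\varepsilon_N\le\omega$, we have $E_N\le B$. Hence $E_0\le2B\Lambda^N$. Now apply \eqref{eq:eps} with $k=0$ and $U=\{0\}$. For every Gram matrix $c$ of unit vectors and every real $w$, it gives
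\[
w^\top h_\nu[c]\,w\ge-\omega2^{-\nu}H\Big(\sum_r|w_r|\Big)^2,\qquad H=2^{m+1}(\nu+5)^{2N+3+2m^2}\Lambda^N .
\]
Choose $m=2\lceil\nu^{1/3}/2\rceil$. Then $\nu^{1/3}\le m\le2\nu^{1/3}$ and $N\le\nu^{2/3}$. Also $2^{m+1}\le(\nu+5)^m$ and $\Lambda\le(\nu+5)^5$. Thus
\[
H\le(\nu+5)^{m+7N+3+2m^2}\le(\nu+5)^{20\nu^{2/3}}.
\]
Together with $(\sum_r|w_r|)^2\le T\norm w^2$, this proves \eqref{eq:upper}.

For \eqref{eq:lower} we may assume $\omega\ne0$. Take $M\le T$ from Lemma~\ref{le:circle} and put $q=\lfloor T/M\rfloor$. For $1\le r\le M$, repeat the vector $(\cos\frac{\pi r}M,\sin\frac{\pi r}M)$ exactly $q$ times and give each copy the weight $(-1)^r$. Fill the remaining positions with arbitrary unit vectors of weight zero. The Rayleigh quotient of $h_\nu[c]$ at this weight vector is at most $-qM\varepsilon_*\le-T\varepsilon_*/2$.
\end{proof}

For $p=\frac{2k}{2k-1}$ we have $\omega=0$, and we recover \cite[Theorem 4]{JLHS}. For other exponents the two bounds locate the transition.

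\begin{corollary}
Fix $\eta\in(0,1)$ and let $T\to\infty$. Uniformly in $\nu\ge1$,
\begin{align*}
\delta_T(\nu)&\le\omega\,T^{-\eta+o(1)}&&\text{if }\ \nu\ge(1+\eta)\log_2T,\\
\delta_T(\nu)&\ge\omega\,T^{\eta-o(1)}&&\text{if }\ \nu\le(1-\eta)\log_2T .
\end{align*}
\end{corollary}
\begin{proof}
In the first case $\nu\to\infty$, so the right side of \eqref{eq:upper} is $\omega T2^{-(1-o(1))\nu}$. In the second case $T\ge\nu+4$ for large $T$, and the denominator in \eqref{eq:lower} is $O(\log^2T)$.
\end{proof}

We return to the unmodified regularizer. The worst relative error caused by dropping the constraint in \eqref{eq:dual} is
\[
G_T(\nu)=\sup_{0\ne\rho\in S^T_+}\Bigg(1-\frac{\max_{\Theta\in S^T_+}\big(\inner{\rho,\Theta}-V_{p,0}(\Theta)\big)}{W_0(\rho)}\Bigg).
\]

\begin{corollary}
We always have $G_T(\nu)\le\delta_T(\nu)^2$. If $T\ge\nu+4$, then
\[
G_T(\nu)\ge\frac{\omega^2\,4^{-\nu}}{4\pi^2(\nu+4)^6}.
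\]
In particular, $G_T(\nu)=\omega^2\,4^{-\nu+o(\nu)}$ as $\nu\to\infty$ with $\nu+4\le T\le2^{o(\nu)}$.
\end{corollary}
\begin{proof}
With $\delta=\delta_T(\nu)$, the matrix $\Theta^\delta$ is feasible. Its objective value falls short of $W_0(\rho)$ by
\[
\Big(\frac{(1+\delta)^p-1}p-\delta\Big)\sum_r\rho_{rr}^{\nu+1}\le\frac{(p-1)\delta^2}2\,(\nu+1)W_0(\rho)=\frac p2\,\delta^2\,W_0(\rho).
\]
This proves the upper bound.

For the lower bound assume $\omega\ne0$. Let $\rho$ be the Gram matrix $(\cos\frac{\pi(r-s)}M)_{r,s\le M}$, padded with zeros. By Lemma~\ref{le:circle}, every $\Theta\in S^T_+$ differs from $\Theta^0$ by at least $\varepsilon_*$ in some entry, and $\varepsilon_*\le1$. The objective is a sum of concave functions of single entries, each maximal at $\Theta^0_{rs}\in[-1,1]$. On $[-2,2]$ these functions are strongly concave with modulus $(p-1)2^{p-2}\ge1/(2\nu)$. So the value at $\Theta$ is at most $W_0(\rho)-\varepsilon_*^2/(4\nu)$. Since $W_0(\rho)\le M^2/(\nu+1)$, we get $G_T(\nu)\ge\varepsilon_*^2/(4M^2)$, and $M<\nu+4$ gives the stated bound. The last assertion follows with \eqref{eq:upper}.
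\end{proof}

\paragraph{A larger class of regularizers with an explicit dual function.}
The regularizers of \cite[Theorem 6]{JLHS} are generated by power series with nonnegative coefficients. Theorem~\ref{th:main} allows us to add arbitrary mixtures of real powers.

\begin{corollary}
Let $\sum_ka_kz^k$ be an entire series with $a_k\ge0$. Let $\mu$ be a positive measure on $[1,\infty)$ with $\int z^\nu d\mu(\nu)<\infty$ for all $z>0$. Suppose that
\[
\phi(z)=\sum_{k=0}^\infty\frac{a_k}{k+1}z^{k+1}+\int\frac{|z|^{\nu+1}}{\nu+1}\,d\mu(\nu)
\]
is convex on $\R$, and that $\delta\ge0$ satisfies $\delta\ge\delta_T(\nu)$ on the support of $\mu$. Put
\[
V(\Theta)=\sum_{r\ne s}\phi^*(\Theta_{rs})+(1+\delta)\sum_r\phi^*\Big(\frac{\Theta_{rr}}{1+\delta}\Big).
\]
Then for every $\rho\in S^T_+$,
\[
\max_{\Theta\in S^T_+}\ \inner{\rho,\Theta}-V(\Theta)=\sum_{r,s}\phi(\rho_{rs})+\delta\sum_r\phi(\rho_{rr}),
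\]
and the maximum is attained at $\phi'[\rho]+\delta\Diag\phi'[\rho]$.
\end{corollary}
\begin{proof}
By the Fenchel--Young inequality and its equality case, the stated matrix maximizes the objective over $\R^{T\times T}$, with the stated value. We have $\phi'(z)=\sum_ka_kz^k+\int h_\nu(z)\,d\mu(\nu)$, with $h_\nu(z)=\sign(z)|z|^\nu$. The series contributes a p.s.d.\ matrix by the Schur product theorem. The integral does so by Lemma~\ref{le:basic}.
\end{proof}

The case $\mu=0$, $\delta=0$ is \cite[Theorem 6]{JLHS}. If $\mu$ is supported in $[(1+\eta)\log_2T,\infty)$, one can take $\delta=T^{-\eta+o(1)}$.

\section{Optimization}\label{sec:opt}

Let $\delta$ be any upper bound for $\delta_T(\nu)$, for instance the least of $T$, the bound of Proposition~\ref{pr:explicit} and \eqref{eq:upper}. By Theorem~\ref{th:main}, the dual of \eqref{eq:primal} with $V=V_{p,\delta}$ is
\[
\max_{\alpha\in\R^n}\ -C\sum_{i=1}^nL_i^*\Big(-\frac{\alpha_i}C\Big)-\frac\lambda{\nu+1}\Big(\sum_{r,s}|\rho_{rs}|^{\nu+1}+\delta\sum_r\rho_{rr}^{\nu+1}\Big).
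\]
The objective is concave, because $W_\delta(\rho)$ is a maximum over $\Theta\in S^T_+$ of convex quadratic functions of $\alpha$. Changing $\alpha_i$ affects only row and column $t_i$ of $\rho$. A step of the coordinate ascent method of \cite{JLHS} is therefore a concave problem in one variable with $O(T)$ terms. Every iterate yields a p.s.d.\ kernel $\Theta^\delta$ without an eigendecomposition.

We also have $V_{p,\delta}\le V_{p,0}\le(1+\delta)^{p-1}V_{p,\delta}$. For a nonnegative loss, a solution of \eqref{eq:primal} with $V_{p,\delta}$ is thus optimal for the unmodified regularizer up to the factor $(1+\delta)^{p-1}$.

\section{Conclusion}

We extended the closed form dual of \cite{JLHS} to all $p\in(1,2]$ and determined the required diagonal correction up to a factor that is subexponential in $\nu$ and independent of the number of tasks. Away from the odd integers, the correction becomes negligible at $\nu\sim\log_2T$, and planar configurations are extremal on the exponential scale.

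Two questions remain open. The factor $(\nu+5)^{20\nu^{2/3}}$ makes \eqref{eq:upper} an asymptotic statement, so Proposition~\ref{pr:explicit} is the better bound for moderate $\nu$, and we do not know whether a polynomial factor suffices. We also have not determined the rate of $G_T(\nu)$ when $T$ grows exponentially in $\nu$ or faster.

\end{document}
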